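# Deterministic Dirichlet(α) Universal Portfolios in Subexponential Time for α ≥ 5

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal portfolio averages all constant rebalanced portfolios, weighting each by a prior and by the wealth it has earned. Kalai and Vempala approximated this average in randomized polynomial time. The deterministic implementations in the literature take time exponential in the number of stocks. We show that for the Dirichlet$(\alpha,\dots,\alpha)$ prior, with any fixed rational $\alpha\ge5$, randomness can be removed at a cost below every fractional exponential. For each fixed $\gamma>0$, a deterministic algorithm earns at least $1-\epsilon$ times the wealth of this universal portfolio, on every market with $n$ stocks and $T$ days. Its time is $\exp(O((nT/\epsilon)^\gamma))$ times a polynomial in the input length. The same method integrates the product of the fourth powers of the slacks over an arbitrary polytope. The uniform prior is not covered.

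## 1. Introduction

An investor who follows a constant rebalanced portfolio (CRP) trades each evening to restore fixed proportions among the stocks. Cover [5] showed how to compete with the best CRP in hindsight: spread the money over all CRPs and leave it there. Cover and Ordentlich [6] studied Dirichlet priors for the initial spread. Evaluating these strategies exactly takes about $T^{n-1}$ operations per day. Kalai and Vempala [13] replaced the evaluation, for the uniform prior, by a random walk that runs in polynomial time and succeeds with high probability.

This paper asks how much the coins are needed. For a convex body given by an oracle, deterministic volume approximation takes exponential time [1]. A market, however, is given explicitly. We prove that the Dirichlet$(\alpha)$ universal portfolio, for fixed rational $\alpha\ge5$, can be approximated deterministically in time $\exp(O(n^\gamma))$ for every $\gamma>0$, whenever $T$, $1/\epsilon$ and the input length are polynomial in $n$. Nothing is assumed about the prices.

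To see the difficulty, let the price relatives alternate between $\mathbf 1+y$ and $\mathbf 1-y$. Every two days, the wealth of the CRP $b$ is multiplied by $1-(b\cdot y)^2$. Using several vectors $y$, a market can confine the weight to a thin neighborhood of an arbitrary section of the simplex. In that section, facets may be almost parallel or almost linearly dependent. A typical portfolio lies close to many facets, and there the logarithm of the density is singular.

Our algorithm first removes these singularities. It pushes mass away from the boundary and compensates with small smooth terms, chosen so that the mean barely changes. It then runs a random walk on the resulting smooth density, using a short seed in place of its coins, and tries all seeds.

Deterministic polynomial-time strategies with regret $O(n\log T)$ against the best CRP are known [11, 12]. They do not approximate a universal portfolio. Deterministic volume estimates for general polytopes lose exponential factors [3]. Approximation schemes are known for certain truncated polytopes [10] and for certain structured Gaussian and exponential integrals [2]. We know of no published deterministic subexponential approximation scheme, valid on all markets, for any fixed Dirichlet prior.

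Two ideas are borrowed. Trading fine-scale structure for smooth counterterms follows the spirit of Symanzik's improved actions [17] and of cluster expansions, as in [10]. Replacing a Gaussian by a sum of moment-matching vectors, one at a time, follows Kane [14].

## 2. Notation and Definitions

A market is a sequence of nonzero rational vectors $x_1,\dots,x_T\in\mathbb R_+^n$. Portfolios are points of the simplex $\Delta$. The CRP $b$ has wealth $P_t(b)=\prod_{i\le t}b\cdot x_i$ after $t$ days. We write $D_y$ for a directional derivative, $|u|_H=(u^THu)^{1/2}$, and $\|X\|_q=(E|X|^q)^{1/q}$.

We use two standard facts about log-concave distributions.

**(A)** If $s\ge0$ is a log-concave random variable with mean $\mu$, then $\Pr[s\le\lambda\mu]=O(\lambda)$ and $\Pr[s\ge\lambda\mu]=O(e^{-\Omega(\lambda)})$. See [15, Section 5].

**(B)** Let $e^{-V}$ be a density on an open convex set, with $\nabla^2V\succ0$. Put $\Gamma(X)=\nabla X^T(\nabla^2V)^{-1}\nabla X$. Then $\operatorname{Var}X\le E\,\Gamma(X)$ [4]. If $\nabla^2V\succeq I/L$, centered unit linear functionals are subgaussian with variance parameter $L$.

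Apply (B) to $X^{q/2}$ and use Hölder's inequality. Induction on $q=2,4,8,\dots$ gives, when the moments are finite,
$$\|X\|_q=O_q\big(|EX|+\|\sqrt{\Gamma(X)}\|_q\big).\tag{1}$$

## 3. Universal portfolios

Let $\mu_\alpha$ be the distribution on $\Delta$ with density proportional to $\prod_j(b^j)^{\alpha-1}$.

**Definition 1 (UNIVERSAL$_\alpha$).** After day $t$, this strategy holds
$$u_t=\frac{\int b\,P_t(b)\,d\mu_\alpha(b)}{\int P_t(b)\,d\mu_\alpha(b)}.$$

Its wealth telescopes to $\int P_T\,d\mu_\alpha$. For $\alpha\ge1$, a monomial of degree $T$ with exponents $k_j$ has integral at least $\prod_j k_j!\,/\prod_{i=1}^T(i+\alpha n-1)$. Its maximum on $\Delta$ is at most $\prod_j k_j!/T!$. Hence
$$\frac{\text{wealth of UNIVERSAL}_\alpha}{\text{wealth of the best CRP}}\ge(T+1)^{-(\alpha n-1)}.$$
So every fixed $\alpha\ge 1$ gives regret $O(n\log T)$.

We will use yesterday's portfolio as a rough guess for today's. The following lemma justifies this.

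**Lemma 1.** Let $\nu$ be log-concave, and let $s_1,\dots,s_r$ be affine functions that are positive on its domain. Let $h_i>0$ be nondecreasing, with $h_i(\lambda s)\le\lambda^{q}h_i(s)$ for $\lambda\ge1$. Then $E\prod h_i(s_i)=\Theta(\prod h_i(Es_i))$. Reweighting $\nu$ by $\prod h_i(s_i)$ changes the mean of every positive affine function by a factor $\Theta(1)$. The constants depend only on $r$ and $q$.

*Proof.* The upper bound follows from (A) and Hölder's inequality. By (A), with probability at least $1/2$ every $s_i$ is at least a constant times its mean. This gives the lower bound. For the last claim, apply the estimate again with one more, linear, factor. □

## 4. A deterministic algorithm

**Theorem 1.** Fix a rational $\alpha\ge5$ and $\gamma>0$. Given $n$, $T$ and $\epsilon\in(0,1)$, a deterministic online algorithm computes, on every market, portfolios $\hat u_t$ with
$$|\hat u_t^j/u_t^j-1|\le\epsilon/T\qquad\text{for all }j\text{ and }t\le T.$$
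It therefore earns at least $1-\epsilon$ times the wealth of UNIVERSAL$_\alpha$. Its time is $\exp(O((nT/\epsilon)^\gamma))$ times a polynomial in the input length.

The main step turns a rough mean into an accurate one. It works on any polytope.

**Theorem 2.** Fix a rational $\beta\ge4$ and constants $\gamma,c>0$. Let $\Omega=\{\ell_1>0,\dots,\ell_m>0\}\subset\mathbb R^d$ be nonempty and bounded, where the $\ell_j$ are rational affine functions. Let $\ell_{m+1},\dots,\ell_{m+t}$ be nonzero, nonnegative rational combinations of them. Let $\pi$ have density on $\Omega$ proportional to
$$\prod_{j\le m}\ell_j^\beta\prod_{l>m}\ell_l .$$
Suppose we are given $N>m+t$ and a rational point $z_0$ with $c\le E_\pi\ell_j/\ell_j(z_0)\le1/c$ for all $j\le m$. Then a deterministic algorithm finds $z_1$ with $|\ell_j(z_1)/E_\pi\ell_j-1|\le1/N$ for all $j\le m$. Its time is $\exp(O(N^\gamma))$ times a polynomial in the input length.

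*Proof of Theorem 1.* Begin with the uniform portfolio. After day $t$, apply Theorem 2 on $\Delta$ with $\beta=\alpha-1$, $\ell_j=b^j$, $\ell_{n+i}=b\cdot x_i$ and $N=\lceil 4nT/\epsilon\rceil$. By Lemma 1, $z_0=\hat u_{t-1}$ is a valid guess, with an absolute constant $c$. The coordinates of $u_t$ are at least $1/(n+T)$, as one sees by expanding $P_t$ into monomials. So the answer may be rounded to a portfolio with $O(\log N)$ bits per coordinate. Finally, $(1-\epsilon/T)^T\ge1-\epsilon$. □

**Corollary 1.** Fix a rational $\beta\ge4$ and $\gamma>0$. For every bounded rational polytope $\Omega=\{\ell_1>0,\dots,\ell_m>0\}$, the integral $\int_\Omega\prod_j\ell_j^\beta$ can be approximated deterministically within a factor $1\pm\epsilon$. The time is $\exp(O((m/\epsilon)^\gamma))$ times a polynomial in the input length.

*Proof.* Assume $\Omega$ is nonempty. The minimizer of $F=-\sum\log\ell_j$ can be approximated to exponential accuracy in polynomial time. Move it to the origin and make the Hessian there $I$. Then $F(z)-F(0)=|z|^2/2+O(|z|^3)$ for $|z|\le1/2$.

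Let $Q$ be an integer of size a large constant times $(m/\epsilon)^{20}$. Use the expansion for $|z|\le Q^{-2/5}$. Outside this ball, convexity gives $F(z)-F(0)\ge Q^{-2/5}|z|/3$. It follows that $e^{-(\beta+Q)F}$ equals an explicit Gaussian function up to relative $L^1$ error $O(Q^{-1/5})$. This gives its integral. By (A), it also shows that the origin is a valid guess for its mean.

Now remove the $mQ$ extra factors one at a time. By Lemma 1, each mean is a valid guess for the next. Each ratio of consecutive integrals is the mean of some $\ell_j$. Apply Theorem 2 with $N=\lceil10mQ/\epsilon\rceil$ and exponent $\gamma/21$. □

We now set up the proof of Theorem 2. Put $s_l=\ell_l/\ell_l(z_0)$. Choose coordinates with origin $z_0$ in which
$$s_l(z)=1+a_l\cdot z,\qquad\sum_la_la_l^T=I.\tag{2}$$
Call the indices $l\le m$ *facets* and the others *days*. Each day form is a convex combination of the facet forms. Write $s_{\min}=\min_{j\le m}s_j$.

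On $\Omega$, every $s_l$ is $O(N)$. To see this, shrink $\Omega$ toward a maximizer of $s_j$, as in [13, Lemma 1]. This gives $\Pr_\pi[s_j\ge\lambda\max s_j]\ge(1-\lambda)^{d+\beta m+t}$. Integrating over $\lambda$ gives $\max s_j=O(N)E_\pi s_j$.

We may assume that $\gamma\le1$ and that $N$ exceeds any required constant. Choose parameters in the following order.

1. $\sigma=\Theta(N^{-\gamma/100})$ is a power of two.
2. $M$ is a constant integer with $\sigma^M\le N^{-10}$.
3. $L=N^{\Theta(1)}$ is a power of two with $L^{(5\beta+4)M^2+15}\le1/\sigma$. Set $\tau=L^5\sigma$, so that $\tau\le\sigma^{2/3}$.
4. $k$ is a large constant integer.
5. $p$ is a constant integer, large in terms of $k$.

Constant factors may depend on $k$ and $p$. The exponents in our counts of terms will not.

## 5. Moving mass away from the boundary

Fix a smooth nonincreasing $\psi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Define a log-concave cutoff $\chi$ by $(\log\chi)'(u)=p\psi(u)/u$ and $\chi(1)=1$, with $\chi(u)=0$ for $u\le0$. Then $\chi(u)=O(u^r)$ for $u>0$ and $0\le r\le p$. For $N^{-5}\le\rho\le\sigma^4$, put
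$$w(s)=s^\beta\chi(s/\rho),\qquad w_S=\prod_{j\in S}w(s_j),$$
where $w(s)=0$ for $s\le0$. We will raise $\rho$ from one end of its range to the other, while adding smooth terms to the log density.

**Definition 2.** Let $H\succeq0$ have rank $O(1)$. A smooth function $F$ on $\mathbb R^d$ has *type* $(A,H)$ if, everywhere and for every $r\ge0$,
$$|D^rF[u_1,\dots,u_r]|\le O_r(1)\,A\prod_i|u_i|_H .$$
A *correction of size* $\eta$ is a formal sum $C=\sum_\omega c_\omega$ of $N^{O(1)}$ terms, with types $(A_\omega,H_\omega)$ satisfying
$$H_\omega\preceq O(\sigma^{-2})I,\qquad\sum A_\omega\le N\eta,\qquad\sum A_\omega H_\omega\preceq\eta I.$$

In a product of boundedly many functions, the amplitudes $A$ multiply and the matrices $H$ add. A correction of size $\eta$ has Hessian of norm $O(\eta)$. All our constructions have bounded nesting depth, so the implicit constants stay bounded.

Let $\kappa$ be smooth and convex, with bounded derivatives of each order at least two. Let it vanish for $s\le\log^2N$ and have $\kappa''=1$ for $s\ge1+\log^2N$. Consider the following densities on $\Omega$:
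$$f=\prod_{j\le m}w(s_j)\prod_{l\in\mathcal D}s_l\cdot\exp\Big(C-\sum_{l\le m+t}\kappa(s_l)\Big).\tag{3}$$
Here $C$ has size $\sigma$. The list $\mathcal D$ consists of the days, possibly together with a copy of one facet. Since $s^{-2}/2+\kappa''(s)=\Omega(\log^{-4}N)$, equation (2) gives
$$-\nabla^2\log f\succeq\frac12\sum_{l\in[m]\sqcup\mathcal D}\frac{a_la_l^T}{s_l^2}+\frac IL.\tag{4}$$
Call $f$ *admissible* if every facet has $E_fs_j\ge c_0$, where $c_0>0$ is a small constant depending only on $c$. In the next three lemmas, $f$ is admissible and $E=E_f$.

**Lemma 2.** If $|S|=O(1)$, then $E[1/w_S]=O(1)$. Also $E s_l^{-2}=O(1)$ for every $l$.

*Proof.* For $j\in S$, replace $w(s_j)$ in (3) by $1+s_j$. The resulting distribution $\nu$ on $\Omega$ is still log-concave, because $(1+s)^{-2}+\kappa''(s)=\Omega(\log^{-4}N)$. We recover $f$ by reweighting with the factors $h(s_j)=w(s_j)/(1+s_j)$. Lemma 1 gives $E_\nu s_j=\Omega(1)$, and then $E_\nu\prod_S h(s_j)=\Omega(1)$. The reciprocal of this last quantity bounds $E[1/w_S]$.

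For a facet, $s_j^{-2}\le1+1/w(s_j)$. For a day, use the convexity of $s^{-2}$. □

### 5.1 One smoothing step

**Definition 3.** A *test* is a nonempty set $S$ of $O(1)$ facets, together with a function $F$ of type $(A,H)$, such that:

- $|F|=O(w_S)$;
- $F$ vanishes unless $0<s_j\le O(\tau)$ for all $j\in S$;
- $H\succeq(4L/\sigma)^2a_ja_j^T$ for all $j\in S$.

Its *value* is $E[F/w_S]$. It is *reachable* if some $v_0$ with $|v_0|\le L$ has $a_j\cdot v_0\ge1$ for all $j\in S$.

By Lemma 2, the value is $O(A)$. An unreachable test has value $O(e^{-\Omega(L)})$. Indeed, if $F(z)\ne0$, then $a_j\cdot(Ez-z)\ge c_0/2$ for all $j\in S$. So the projection of $Ez-z$ on the span of these $a_j$ has length greater than $c_0L/2$. By (4) and (B), this has probability $e^{-\Omega(L)}$.

Now take a reachable test, and let $v_0$ be the shortest vector that witnesses this. Let $U$ be spanned by the eigenvectors of $H$ with eigenvalues at least $\sigma^{-2}$. Its orthogonal projection $\Pi$ satisfies
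$$\operatorname{tr}\Pi=O(1),\qquad\Pi\preceq\sigma^2H.\tag{5}$$
For $u\perp U$ and $j\in S$ we have $|a_j\cdot u|\le|u|/(4L)$. Hence $v=\Pi v_0$ has $a_j\cdot v\ge3/4$.

Choose a smooth signed kernel $K_0$ on the ball of radius $1/4$ in $U$, with integral one and vanishing moments of degrees $1,\dots,k-1$. A bump function times a suitable polynomial will do. Set
$$K(y)=\sum_{i=1}^k(-1)^{i-1}\binom kiK_0(y-iv),\qquad KF(z)=\int_UK(y)F(z-\sigma y)\,dy.$$
The kernel $K$ has the same integral and vanishing moments. It and its derivatives have $L^1$ norm $O(1)$. On its support, $|y|=O(L)$ and $a_j\cdot y\ge1/2$ for $j\in S$.

The function $KF$ has type $(A,H)$. Since $w$ is nondecreasing, $|KF|=O(w_S)$. Derivatives along $U$ may be placed on the kernel. So $KF$ also has type $(A,H^\flat)$, where $H^\flat$ is $H$ with its eigenvalues capped at $\sigma^{-2}$. Moreover, $KF$ vanishes unless $s_j\ge\sigma/2$ for all $j\in S$, and there $w(s_j)=s_j^\beta$. Therefore
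$$KF/w_S\text{ has type }(\sigma^{-\beta|S|}A,\ H'),\quad\text{with } H'\preceq O(1)H\text{ and }H'\preceq O(\sigma^{-2})I.\tag{6}$$
Explicitly, $H'=H^\flat+\sigma^{-2}\sum_Sa_ja_j^T$. These functions will be the terms of our corrections.

We would like to replace $F$ by $KF$. The obstacle is that the other facets, and $C$ itself, are not smooth enough along $U$. Let $\bar C$ be the convolution of $C$ with a smooth even probability bump of radius $\tau$ in $U$. For each facet $i\notin S$, let $t_i=\tau|\Pi a_i|$. Define
$$X=e^{\bar C-C}\prod_{i\notin S}\chi(s_i/t_i),$$
omitting factors with $t_i=0$. We have
$$|C-\bar C|=O(\tau^2\sigma),\qquad\sum_it_i^\beta\le\tau^\beta\sum_i|\Pi a_i|^2=O(\tau^\beta).\tag{7}$$

**Lemma 3.** For a reachable test, $E[X(F-KF)/w_S]=O(L^{-k})$.

*Proof.* Write $fX=w_SG$, where
$$G=\prod_{l\in\mathcal D}s_l\cdot\prod_{i\notin S}\tilde w_i(s_i)\cdot e^{-W},\qquad\tilde w_i(s)=w(s)\chi(s/t_i),\qquad W=\sum_l\kappa(s_l)-\bar C.$$
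The function $G$ is $k$ times continuously differentiable on $\mathbb R^d$. Moving the convolution to $G$ gives
$$\int(F-KF)G=\int F(z)\Big(G(z)-\int K(y)G(z+\sigma y)\,dy\Big)dz.$$
Expand $G(z+\sigma y)$ by Taylor's theorem with integral remainder. Only the remainder survives. Also $|F|=O(w_S)$, and $w_S$ is nondecreasing along $y$. With $h=L\sigma$, it is therefore enough to prove, for each $y$ in the support of $K$,
$$\int w_S|D_y^kG|=O(h^{-k})\int f.\tag{8}$$

Let $\nu$ have density proportional to $fX$. It also satisfies (4). Lemma 2 gives $\Pr[s_i<t_i]=O(t_i^\beta)$, so $EX\ge1/2$ by (7). Hence $\nu$ is at most a constant times the distribution of $f$. We also record that
$$|(\log\tilde w_i)^{(r)}(s)|=O(s^{-r})\ \ (r\ge1),\qquad\|\nabla^2W\|=O(1),\qquad|D_y^rW|=O((L/\tau)^r)\ \ (r\ge2).$$

*Moment bounds.* Let $q$ be a large constant power of two, and take $p\ge\max(q,2k)$. Norms below refer to $\nu$. Put
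$$r_l=a_l\cdot y/s_l,\qquad r_*=\max_{i\le m,\ i\notin S}|r_i|,\qquad\Lambda=L^2/\tau.$$
For a facet $i\notin S$, the factor $\chi(s_i/t_i)$ gives $E_\nu s_i^{-q}=O(t_i^{-q})$. Since $y\in U$, this gives $\|r_i\|_q=O(L/\tau)$. Thus $\|r_*\|_q=O(N^{1/q}L/\tau)=O(\Lambda)$.

For $l\in\mathcal D$, the number $r_l$ is a convex combination of the facet values $r_j$. Those with $j\in S$ are positive. Hence $r_l\ge-r_*$.

Let $\zeta_l=\min(r_l,\Lambda)$ for $l\in\mathcal D$, and $\zeta_i=r_i$ for facets $i\notin S$. Define
$$Y=\Big(\sum\zeta_l^2\Big)^{1/2},\qquad\lambda=\sum_{l\in\mathcal D}\zeta_l+D_y\Big(\sum_{i\notin S}\log\tilde w_i(s_i)-W\Big),$$
where the first sum runs over both kinds of index. By (2) and Lemma 2, $E_\nu\sum r_l^2=O(L^2)$. In particular $E_\nu Y=O(L)$. The identity $\int D_y(w_SG)=0$ gives
$$|E_\nu\lambda|=E_\nu\Big[\sum_{l\in\mathcal D}(r_l-\Lambda)_++D_y\log w_S\Big]=O(L^2).$$

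If a function has gradient $\sum b_la_l/s_l$, then (4) bounds its $\Gamma$ by $2\sum b_l^2$. Almost everywhere, $\nabla\zeta_l$ is either $0$ or $-\zeta_la_l/s_l$. Therefore
$$\Gamma(Y)\le2\max\zeta_l^2\le2(\Lambda+r_*)^2,\qquad\Gamma(\lambda)=O(Y^2+L^3).$$
The relevant moments are finite because $p\ge q$. Applying (1) first to $Y$ and then to $\lambda$ gives $\|Y\|_q+\|\lambda\|_q=O(\Lambda)$. Call $z\in\Omega$ *good* if $Y+|\lambda|\le L\Lambda$. The other points have $\nu$-probability $O(L^{-q})$.

*Good points.* Fix a good $z$. At most $L^2$ indices $l\in\mathcal D$ have $r_l>\Lambda$. Let $G_1$ be the product of their forms, and write $G=G_1G_0$.

The polynomial $\theta\mapsto G_1(z+\theta y)$ has nonnegative coefficients. So
$$0\le D_y^rG_1(z)\le r!\,h^{-r}G_1(z+hy).$$
For the other factor, note that $1/h=L^2\Lambda$. We have $|D_y\log G_0(z)|\le|\lambda|+L^2\Lambda\le2/h$. The indices in $G_0$ satisfy $\sum r_l^2\le L^2\Lambda^2$, so their forms change by a relative amount at most $1/L$ between $z$ and $z+hy$. On this segment, $D_y^r\log G_0=O(h^{-r})$ for $r\ge2$, and hence also for $r=1$. It follows that
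$$|D_y^rG_0(z)|=O(h^{-r})\,G_0(z+hy).$$
Leibniz's rule now gives $w_S(z)|D_y^kG(z)|=O(h^{-k})(w_SG)(z+hy)$. Integration proves (8) on the good points.

*Other points.* Everywhere on $\Omega$, $|D_y^kG|/G=O\big(N^{4k}(1+1/s_{\min})^k\big)$. We may assume $2k\ge\beta$, so that $w(s)s^{-2k}=O(\rho^{-2k})$. Lemma 2 then gives $E_\nu s_{\min}^{-2k}=O(N\rho^{-2k})$. By Cauchy–Schwarz, the remaining points contribute $O(N^{9k+1}L^{-q/2})\int f$. A large constant $q$ makes this $O(1)\int f$. □

### 5.2 Removing the factor X

Expanding $1-X$ produces further tests with smaller total amplitude. A bounded number of repetitions leaves only smooth terms.

**Lemma 4.** Let $\phi$ be smooth on $(0,\infty)$, vanish for $s\ge2\sigma^4$, and satisfy $|\phi^{(r)}(s)|=O_r(s^{-r})$ for all $r\ge0$. From $\phi$, $\rho$, $C$ and the vectors $a_j$, one can construct a correction $\Phi[C]$ of size $\sigma^3$ such that
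$$E\sum_{j\le m}\phi(s_j)=E\,\Phi[C]+O(N^{-4}).$$
The construction is the same for every choice of $\mathcal D$ in (3). Suppose also that $C+C'$ has size $\sigma$ and $C'$ has size $\eta'$. Then $\Phi[C+C']$ consists of $\Phi[C]$ and a further correction of size $\sigma^3\eta'$.

*Proof.* Take a smooth dyadic partition of unity $\sum_\delta\psi_\delta=1$ on $(0,\infty)$, with $\psi_\delta$ supported in $[\delta/2,2\delta]$. Suppose $g$ vanishes for $s\ge t'$ and $|g^{(r)}|=O_r(s^{-r})$. Then $(wg)(s_i)$ splits into *pieces* $(wg\psi_\delta)(s_i)$ with $\delta<2t'$. We assign a piece the type
$$\big(\delta^\beta,\ L^{14}\delta^{-2}a_ia_i^T\big).$$
If $t'\le\tau$, this matrix meets the last requirement of Definition 3. We discard the pieces with $\delta<N^{-10}$. Their sum is $O(N^{-40})$ for each facet.

*Construction.* Generation zero consists of the pieces of $(w\phi)(s_j)$, each with $S=\{j\}$. We discard unreachable tests and all tests of generation $M$. For every other test, Lemma 3 gives
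$$E\frac F{w_S}=E\frac{KF}{w_S}+E\frac{(F-KF)(1-X)}{w_S}+O(L^{-k}).\tag{9}$$
Put the term $KF/w_S$ into $\Phi[C]$.

Let $e_i=1-\chi(s_i/t_i)$ and $e_R=\prod_{i\in R}e_i$. By the Bonferroni inequalities, Taylor's theorem and (7),
$$X=\sum_{|R|<M}\sum_{r<M}\frac{(-1)^{|R|+r}}{r!}e_R(C-\bar C)^r+O\Big(\sum_{|R|=M}e_R+\sigma^M\sum_{|R|<M}e_R\Big).\tag{10}$$

A *facet link* of the test is a piece of $w(s_i)e_i$, for some $i\notin S$. A *correction link* is a function $c_\omega-\bar c_\omega$. Since the bump defining $\bar c_\omega$ is even, this link has type
$$\big(A_\omega\tau^2\operatorname{tr}(\Pi H_\omega),\ H_\omega\big).$$

Substitute (10) into (9). Write $e_R/w_S=w_Re_R/w_{S\cup R}$, and expand into links. Each resulting summand is the value of a test on $S\cup R$. Its function is a constant times $F-KF$ times a nonempty product of links. These tests are the children of $F$.

*Errors.* By (5) and (7), the links of a test have total amplitude $O(\tau^\beta+\tau^2\sigma)=o(\sigma)$. So its children have total amplitude at most $\sigma A$. Generation $g$ therefore has total amplitude at most $N\sigma^g$, and discarding generation $M$ costs $O(N^{-9})$.

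By Lemma 2,
$$E[\,|F-KF|\,e_R/w_S]=O\Big(A\prod_{i\in R}t_i^\beta\Big).$$
So the remainder in (10) costs $O(A\sigma^M)$. Likewise, the discarded pieces cost $O(AN^{-39})$ per test, and $O(N^{-39})$ in generation zero.

There are $N^{O(1)}$ tests, with an exponent independent of $k$ and $p$. For large $k$, the errors in (9) and the values of the unreachable tests therefore sum to $O(N^{-4})$.

*Size.* Write $\hat A=\sigma^{-\beta|S|}A$. By (6), it suffices to bound $\sum\hat A$ and $\sum\hat AH$ over the tests. Give a facet link the weight $b=(\delta/\sigma)^\beta$. Give a correction link its amplitude as its weight. A child then has normalized amplitude $\hat A\prod b$ and matrix $H+\sum H_{\rm link}$.

For one test, and a correction of size $\eta$,
$$\sum_{\text{facet links}}b=O(L^{5\beta}),\qquad\sum_{\text{correction links}}b=O(\eta).\tag{11}$$

Now take a family of tests with $\sum\hat AH\preceq\xi I$. By (5), $\sum\hat A\Pi\preceq\sigma^2\xi I$. For a fixed test and facet $i$, the assumption $\beta\ge4$ gives
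$$\sum_{\delta<2t_i}(\delta/\sigma)^\beta L^{14}\delta^{-2}=O\big(L^{14}\sigma^{-\beta}\tau^{\beta-2}|\Pi a_i|^2\big).$$
Sum first over the tests and then over $i$, using (2). This yields
$$\sum_{\rm tests}\hat A\sum_{\text{facet links}}bH_{\rm link}\preceq O(L^{5\beta+4})\,\xi I.\tag{12}$$
Since $\operatorname{tr}H_\omega=O(\sigma^{-2})$, the same order of summation yields
$$\sum_{\rm tests}\hat A\sum_{\text{correction links}}bH_{\rm link}\preceq\tau^2\sigma^2\xi\sum_\omega A_\omega(\operatorname{tr}H_\omega)H_\omega\preceq O(\eta)\,\xi I.\tag{13}$$

Fix the number of links of each kind used in each generation. There are $O(1)$ such patterns. To bound the contribution of one link's matrix to the next generation, use (12) or (13) for that link and (11) for the others. For the parent's matrix, and for $\sum\hat A$, use (11) alone. Each facet link thus multiplies our bounds by $O(L^{5\beta+4})$, and each correction link by $O(\eta)$.

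Generation zero has $\sum\hat A=O(N\sigma^{3\beta})$ and $\sum\hat AH\preceq O(L^{14}\sigma^{3\beta-8})I$. A test and its ancestors use at most $M^2$ facet links. So $\Phi[C]$ has size
$$O(L^{(5\beta+4)M^2+14}\sigma^4)\le\sigma^3.$$

Finally, a test depends on the correction only through the links in its own ancestry. The new terms of $\Phi[C+C']$ are exactly those that use a link from $C'$. Counting these links as a third kind gives the extra factor $\eta'$. □

### 5.3 A smooth density with almost the same mean

**Lemma 5.** One can construct a smooth function $V=\sum_\omega V_\omega$ on $\mathbb R^d$, with $N^{O(1)}$ terms, that has the following properties for $B=\sigma^{-6}$.

1. $\nabla^2V\succeq I/B$ and $|\nabla V(0)|\le N^{O(1)}$.
2. $V_\omega$ satisfies the bounds for type $(A_\omega,H_\omega)$ at all orders $r\ge2$. Here $H_\omega\preceq B^2I$, $\sum A_\omega H_\omega\preceq B^2I$ and $\sum A_\omega\le2N$.
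3. Under the density proportional to $e^{-V}$, each facet form $s_j$ has mean $E_\pi s_j+O(N^{-3})$.

*Proof.* Let $J=N^6$ and $\rho_i=N^{-5}e^{i/J}$. Stop at the first index $i_*$ with $\rho_{i_*}\ge\sigma^4/2$, so that $i_*\le5J\log N$. The functions
$$\phi_i(s)=J\log\frac{\chi(s/\rho_{i+1})}{\chi(s/\rho_i)}=-Jp\int_{\rho_i}^{\rho_{i+1}}\psi(s/\rho)\frac{d\rho}\rho$$
satisfy the hypotheses of Lemma 4. Let $\Phi_i$ be its construction for $\phi_i$ and $\rho_i$. Define
$$C_i^{(0)}=0,\qquad C_i^{(r+1)}=-\frac1J\sum_{i'<i}\Phi_{i'}[C_{i'}^{(r)}].$$
Each of these corrections has size $5\sigma^3\log N\le\sigma^2$. By Lemma 4 and induction, $C_i^{(r+1)}$ consists of $C_i^{(r)}$ and new terms of size $\sigma^{2(r+1)}$.

Let $f_i$ be the density (3) with cutoff $\rho_i$, correction $C_i^{(M)}$, and no added facet in $\mathcal D$. By (A), $f_0$ is obtained from $\pi$ by removing mass $O(N^{-4})$. Since $s_j=O(N)$, their means of $s_j$ differ by $O(N^{-3})$. Moreover,
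$$J\log\frac{f_{i+1}}{f_i}=\sum_j\phi_i(s_j)-\Phi_i[C_i^{(M)}]+O(N\sigma^{2M}),$$
and the right side is $O(N)$ everywhere.

Suppose that $E_{f_i}s_j\ge c/2$ for all facets $j$. By Lemma 1, $f_i$ and all the densities $s_jf_i$ are then admissible. Apply Lemma 4 to each of them. It shows that $\int f_{i+1}/\int f_i$ and all the ratios $\int s_jf_{i+1}/\int s_jf_i$ equal
$$1+O(N^{-4}/J+N^2/J^2)=1+O(N^{-4}/J).$$
By induction the supposition holds throughout, and the means change by $O(N^{-4}\log N)$ in total.

It remains to extend $f_{i_*}$ to $\mathbb R^d$. Apart from its correction, $-\log f_{i_*}$ is a sum of convex functions $g_l(s_l)$. Put $\delta=\sigma^5$. Choose a smooth $\theta$, a rescaling of a fixed function, with $\theta\ge\delta/4$ everywhere, $\theta(s)=s$ for $s\ge\delta/2$, and $\theta$ constant for $s\le0$. Replace $g_l$ by the function that agrees with it for $s\ge\delta/2$ and has second derivative $g_l''\circ\theta$.

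The new functions have second derivative $\Omega(\log^{-4}N)$. Their derivatives of order $r\ge2$ are $O(\delta^{-r})$. Let $V$ be their sum minus $C_{i_*}^{(M)}$. Then $\nabla^2V\succeq I/L$, and properties 1 and 2 hold.

Under $f_{i_*}$, Lemma 2 gives $\Pr[s_{\min}<\delta]=O(Nw(\delta))=O(N\sigma^p)$. Under $e^{-V}$, apply (B) to a ramp in $s_{\min}$ that rises from $0$ at $\delta/2$ to $1$ at $\delta$. We get
$$\Pr[s_{\min}\le\delta/2]\le\frac{4L}{\delta^2}\cdot\frac{\Pr[\delta/2<s_{\min}<\delta]}{\Pr[s_{\min}\ge\delta]}.$$
The last ratio is the same for both densities. For large $p$, both therefore give the event $\{s_{\min}\ge\delta\}$ probability $1-O(N^{-10})$. Their conditional laws on this event coincide. Under either density $\operatorname{Var}s_j\le L$, so conditioning moves the mean by $O(\sqrt L\,N^{-5})$. This proves property 3. □

## 6. The deterministic sampler

We now find the mean of $e^{-V}$. Consider the Langevin walk
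$$X_0=0,\qquad X_{i+1}=X_i-h\nabla V(X_i)+\sqrt{2h}\,\xi_i,$$
with independent standard Gaussian vectors $\xi_i$.

Suppose $m_0I\preceq\nabla^2V\preceq m_1I$ and $h\le1/m_1$. By [7, Theorem 1], the $W_2$ distance from the target after $i$ steps is at most $(1-m_0h)^i$ times the initial distance, plus $1.65(m_1/m_0)\sqrt{hd}$. In our case $m_0=1/B$ and $m_1=O(B^2)$. So some $h=N^{-O(1)}$ and $R=N^{O(1)}$ make $EX_R$ accurate to $N^{-3}$. The map $z\mapsto z-h\nabla V(z)$ contracts by a factor $1-h/B$.

Let $q$ be a large constant. There is a multiset of reals, of size a constant power of two, whose first $2q^2$ moments are those of a standard Gaussian [16]. Its elements may be taken algebraic. Draw the $dR$ coordinates of a vector $Z$ from this multiset, $2q^2$-wise independently. This takes $O(\log N)$ bits.

**Definition 4 (Deterministic sampler).** Replace the whole noise vector $(\xi_0,\dots,\xi_{R-1})$ by
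$$B^{-7}(Z_1+\dots+Z_{B^{14}}),$$
where the summands are independent copies of $Z$. Output the average of $X_R$ over all seeds.

**Lemma 6.** For a large enough constant $q$, the output is within $N^{-3}$ of the mean of $X_R$ under Gaussian noise.

*Proof.* We first bound derivatives with respect to the noise. Regard an $r$th derivative as a linear map on $r$-tensors with their Euclidean norm. Since each $H_\omega$ has bounded rank, for a tensor $\mathsf T$ and a vector $u$ we have
$$|u\cdot D^r\nabla V[\mathsf T]|\le O(B^{r-1})\sum_\omega A_\omega|u|_{H_\omega}\|(H_\omega^{1/2}\otimes I)\mathsf T\|\le O(B^{r+1})|u|\,\|\mathsf T\|.$$
The last step is Cauchy–Schwarz.

Let $c_j$ be the supremum of the operator norms of $D^jX_i$, over all steps and all noise vectors. Contraction gives $c_1\le\sqrt{2B}$. For $j\ge2$, differentiate the recursion by the chain rule and sum the resulting geometric series. This gives
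$$c_j\le O_j(1)\sum_{r\ge2}B^{r+2}\sum_{j_1+\dots+j_r=j}c_{j_1}\cdots c_{j_r},$$
where all $j_i\ge1$. By induction, $c_j=O_j(B^{5j-4})$.

Gaussian noise is the same normalized sum with Gaussian summands. We replace them one at a time. Fix all summands but one, and regard $X_i$ as a function of the remaining summand $Z$. Its $j$th derivative has operator norm $O(B^{-2j})$. Thus, for each unit vector $u$, the $j$th derivative of $u\cdot X_i$ has Euclidean tensor norm $O(B^{-2j})$.

Let $Y_i$ be the Hermite expansion of $X_i$ through degree $q$, and let $\bar Y_i$ be its mean. Under Gaussian $Z$, the part of a scalar function of Hermite degree at least $j$ has $L^2$ norm at most that of its $j$th derivative. Therefore
$$\|X_i-Y_i\|_2=O(\sqrt d\,B^{-2q}),\qquad\big\|\,|Y_i-\bar Y_i|_{H_\omega}\big\|_{2q}=O(1/B).\tag{14}$$
The second bound also uses the bounded rank of $H_\omega$ and Gaussian hypercontractivity [9]. It concerns the expectation of a polynomial of degree at most $2q^2$. So it holds for the discrete $Z$ as well.

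Let $Q_i$ be the Taylor polynomial of $\nabla V$ at $\bar Y_i$, of degree $q-1$. Under either law,
$$\|\nabla V(Y_i)-Q_i(Y_i)\|_2\le O(B)\sum_\omega A_\omega\big\|\,|Y_i-\bar Y_i|_{H_\omega}^q\big\|_2=O(NB^{1-q}).\tag{15}$$

Consider the amount by which the $Y_i$ fail to follow the walk:
$$e_i=Y_{i+1}-Y_i+h\nabla V(Y_i)-\sqrt{2h}\,\xi_i .$$
Under Gaussian $Z$, contraction and (14) give $\|e_i\|_2=O(\sqrt d\,B^{-2q})$. Replacing $\nabla V$ by $Q_i$ turns $e_i$ into a polynomial of degree at most $q^2$. That polynomial has the same $L^2$ norm under both laws. Using (15) twice, we get $\|e_i\|_2=O(NB^{1-q})$ under the discrete law.

Contraction gives $|X_R-Y_R|\le\sum_i|e_i|$ for every $Z$. Also $EY_R$ is the same under both laws. So one replacement changes $EX_R$ by $O(RNB^{1-q})$, and all of them together change it by $O(RNB^{15-q})$. Since $B=N^{\Omega(1)}$, a large constant $q$ suffices. □

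*Proof of Theorem 2.* Construct $V$ by Lemma 5 and run the deterministic sampler. By Lemma 6, its output $z_1$ has $s_j(z_1)=E_\pi s_j+O(N^{-3})$. This is more accurate than required. The number of seeds is
$$\exp(O(B^{14}\log N))=\exp(O(N^{0.84\gamma}\log N))\le\exp(O(N^\gamma)).$$

The remaining work is polynomial for each seed. The construction lists $N^{O(1)}$ terms and never evaluates an expectation under (3). The inner products $a_i\cdot a_j$ are rational, and ranks and nesting depths are bounded. Its case distinctions therefore compare algebraic numbers of bounded degree.

Each term of $V$ is built from boundedly many integrals of bounded dimension. The integrands are explicit smooth functions with polynomially bounded derivatives. Quadrature thus evaluates $\nabla V$ to any inverse-polynomial accuracy in polynomial time. Finally, since each step of the walk is a contraction, rounding errors add up at most linearly. □

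## 7. Conclusion

For a fixed Dirichlet prior with rational $\alpha\ge5$, a deterministic investor can earn $1-\epsilon$ times the universal portfolio's wealth on every market. The time is $\exp(O((nT/\epsilon)^\gamma))$ for any fixed $\gamma>0$, up to a polynomial factor in the input length. This gives an unconditional subexponential derandomization for a family of high-dimensional integrals with no sparsity or conditioning assumption.

The result falls short of a full derandomization of [13] in two ways. The running time is not polynomial, and the prior is not uniform. The condition $\beta\ge4$ is used in (12), where it keeps the corrections from many facets from accumulating in one direction. At $\beta=0$, Corollary 1 would approximate the volume of an arbitrary polytope, a problem solved in randomized polynomial time by [8]. We leave that case open.
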